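# Separating Doubly Nonnegative Matrices from the Completely Positive Cone by Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to find a copositive cut for an $n\times n$ matrix that is doubly nonnegative (DNN) but not completely positive (CP). Dong and Anstreicher did this by conic programming for $5\times5$ matrices with a zero entry, and Burer and Dong did it for all $5\times 5$ matrices. We show that one explicit semidefinite program (SDP) gives the deepest cut for every such matrix with $n\le 6$, and that one SDP gives a cut in any order if the rank is at most six. For every $n$, the deepest cut is the solution of one of finitely many explicit SDPs of polynomial size. We then ask how many SDPs are needed if their feasible regions must be independent of the matrix being separated. One suffices if and only if $n\le6$, and in general the number needed is $2^{\Theta(n^3)}$.

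## 1 Introduction

We write $\mathcal S_n$ for the real symmetric $n\times n$ matrices. The doubly nonnegative cone $\mathcal D_n$ consists of those that are positive semidefinite and have no negative entry. The completely positive cone $\mathcal C_n\subset\mathcal D_n$ is generated by the matrices $xx^T$ with $x\ge0$, and its dual $\mathcal C_n^*$ is the copositive cone. The equality $\mathcal C_n=\mathcal D_n$ holds exactly for $n\le4$ [BSM03]. As in [BAD09], a matrix $X\in\mathcal D_n\setminus\mathcal C_n$ is called *bad*. A *cut* for $X$ is a matrix $V\in\mathcal C_n^*$ with $V\bullet X<0$, and the *deepest cut* minimizes $V\bullet X$ among cuts of Frobenius norm at most one.

Many hard optimization problems are linear problems over $\mathcal C_n$ [Bur09]. When the DNN relaxation of such a problem has a bad solution, a cut strengthens the relaxation. Burer, Anstreicher and Dür [BAD09] constructed cuts for the bad extreme rays of $\mathcal D_5$. Dong and Anstreicher [DA13] obtained a cut from an SDP for every bad $5\times5$ matrix with a zero entry, and for certain larger matrices with block structure. Burer and Dong [BD13] removed the zero-entry assumption for $n=5$. Their method requires optimization over a cone built from the facets of the orthant. For $n=6$ that cone involves $\mathcal C_5$, which has no semidefinite representation [BKT22].

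Our starting point is that the facets can be skipped. In Section 2 we prove that if $X$ is bad, $V\bullet X<0$, and the principal submatrices of $V$ of order $n-2$ are copositive, then $V$ is copositive. Thus for $n\le6$ one SDP describes *all* cuts for $X$. In Section 3 we separate bad matrices of rank at most six by one SDP, and arbitrary bad matrices by a number of SDPs bounded in terms of $n$. In Section 4 we consider the least number $\sigma(n)$ of SDPs, with $X$ appearing only as the objective, such that every bad $X$ receives a cut from one of them. We prove
$$\sigma(5)=\sigma(6)=1,\qquad \sigma(n)\ge2\ \text{ for } n\ge7,\qquad \sigma(n)=2^{\Theta(n^3)}.$$
In Section 5 we give applications to CP programs of order six and to box-constrained quadratic programs in five variables. Throughout, SDPs are assumed to be solved exactly.

Finding cuts in general order is listed as an open problem in [BDSM15]. The available general methods work by successive approximation. Sponsel and Dür [SD14] approximate a projection onto $\mathcal C_n^*$, and Badenbroek and de Klerk [BdK22] optimize over the copositive matrices in a ball by an analytic center method. Nie's hierarchy [Nie14] detects every non-CP matrix, at a level that depends on the matrix. The number and size of the SDPs used below are bounded in terms of $n$ alone.

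**Notation:** We write $A\bullet B=\operatorname{tr}(AB)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The principal submatrix of $V$ indexed by $S$ is $V[S]$. The all-ones vector and matrix are $e$ and $E$, and $\otimes$ is the Kronecker product. The graph $G(X)$ has an edge $\{i,j\}$ when $i\neq j$ and $x_{ij}\ne0$. For any set $K$, $K^*$ is the cone of elements having nonnegative inner product with all of $K$. We put $N=n(n+1)/2$.

## 2 Separation based on faces of codimension two

It will be useful to replace the orthant by an arbitrary pointed polyhedral cone $P\subset\mathbb R^d$ with nonempty interior, $d\ge3$. Define
$$
\begin{aligned}
\mathcal I(P)&=\operatorname{cone}\{xx^T: x\text{ lies in a face of $P$ of dimension at most } d-2\},\\
\mathcal C(P)&=\operatorname{cone}\{xx^T:x\in P\},\\
\mathcal D(P)&=\{X\succeq0: X\ell\in P\text{ for all }\ell\in P^*\}.
\end{aligned}
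$$
These are closed convex cones, the first two because their trace-one sections are convex hulls of compact sets. They satisfy $\mathcal I(P)\subset\mathcal C(P)\subset\mathcal D(P)$. For $P=\mathbb R^n_+$ the last two are $\mathcal C_n$ and $\mathcal D_n$.

The first lemma is a polyhedral version of an observation of Diananda [Dia62]: a copositive matrix having a nonnegative zero with at least $n-1$ positive entries belongs to $\mathcal D_n^*$. The idea of combining boundary information with a vector $X\ell$ comes from [BD13].

**Lemma 1.** *Suppose that $V\in\mathcal C(P)^*$ is positive semidefinite on the linear span of a facet of $P$. Then $V\bullet X\ge0$ for all $X\in\mathcal D(P)$.*

*Proof.* The span is $\ell^\perp$ for some $\ell\in P^*$. Put $y=X\ell/\sqrt{\ell^TX\ell}$ if $X\ell\ne0$, and $y=0$ otherwise. Then $y\in P$. The matrix $X-yy^T$ is positive semidefinite by the Cauchy–Schwarz inequality, and it annihilates $\ell$, so its range lies in $\ell^\perp$. Both terms of $V\bullet X=y^TVy+V\bullet(X-yy^T)$ are therefore nonnegative. $\square$

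**Theorem 1.** *Suppose that $X\in\mathcal D(P)\setminus\mathcal C(P)$. Then*
$$\{V\in\mathcal I(P)^*:V\bullet X<0\}=\{V\in\mathcal C(P)^*:V\bullet X<0\}\neq\emptyset .$$

*Proof.* The second set is contained in the first, and it has an element $V(0)$ because $\mathcal C(P)$ is closed. Suppose that $V(1)$ lies in the first set but not in the second. For $0\le t\le1$ let $V(t)=(1-t)V(0)+tV(1)$. Each $V(t)$ lies in the first set. Let $\tau<1$ be the largest $t$ for which $V(t)\in\mathcal C(P)^*$.

For each $t>\tau$, choose a face of $P$ that is minimal among those on which $x^TV(t)x$ takes a negative value. Since $V(t)\in\mathcal I(P)^*$, this face is a facet or $P$ itself. There are finitely many faces, so one face $F$ is chosen along a sequence $t_k\downarrow\tau$.

Let $x_k$ minimize $x^TV(t_k)x$ over the unit vectors of $F$. The minimum is negative, so minimality of $F$ puts $x_k$ in the relative interior of $F$. Hence $x_k$ is a local minimizer on the unit sphere of $\operatorname{span}F$. A local minimizer of a quadratic form on a sphere is a global one (compare Kaplan's eigenvector test [Kap00]). Thus
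$$y^TV(t_k)y\ge x_k^TV(t_k)x_k\quad\text{for all unit vectors } y\in\operatorname{span}F .$$
Passing to a subsequence with $x_k\to\bar x\in F$ gives $y^TV(\tau)y\ge\bar x^TV(\tau)\bar x\ge0$. So $V(\tau)$ is positive semidefinite on the span of a facet. Lemma 1 gives $V(\tau)\bullet X\ge0$, a contradiction. $\square$

For $d\le6$ the cone $\mathcal I(P)^*$ has a semidefinite description, obtained by the method of [AB10]. Cover each face of dimension $d-2$ by simplicial cones $R\,\mathbb R_+^{d-2}$, where the columns of $R$ generate extreme rays of that face. Since $\mathcal C_{d-2}=\mathcal D_{d-2}$,
$$\mathcal I(P)^*=\{V:R^TVR\in\mathcal D_{d-2}^*\text{ for each }R\},\qquad \mathcal I(P)=\sum_R R\,\mathcal D_{d-2}R^T. \tag{1}$$
For the orthant this leads to the problem
$$
\begin{array}{lll}
\text{(SEP)}&\min&V\bullet X\\
&\text{s.t.}&V[S]\in\mathcal D_{n-2}^*,\quad |S|=n-2,\\
&&\|V\|\le1 .
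\end{array}
$$
It has ten blocks of order three when $n=5$, and fifteen blocks of order four when $n=6$. To use (SEP) without knowing in advance that $X$ is bad, we need a classical criterion.

**Proposition 1.** [CHL70, Had83] *A symmetric matrix whose proper principal submatrices are all copositive fails to be copositive if and only if it has a componentwise nonpositive inverse.*

**Theorem 2.** *Let $n\in\{5,6\}$ and $X\in\mathcal D_n$, and let $V$ be an optimal solution of* (SEP).

(a) *If $X$ is bad, the feasible solutions with negative objective value are exactly the cuts for $X$ of norm at most one. In particular, $V$ is the deepest cut.*

(b) *$X$ is bad if and only if $V\bullet X<0$ and none of the $n+1$ principal submatrices of $V$ of order $n-1$ or $n$ has a nonpositive inverse.*

*Proof.* Part (a) is Theorem 1 for $P=\mathbb R_+^n$. By Proposition 1, the condition in (b) says that $V$ is a cut for $X$. This holds if $X$ is bad, by (a), and is impossible if $X\in\mathcal C_n$. $\square$

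Theorem 2 makes no assumption on the rank or zero pattern of $X$, and $V$ needs no completion. For bad $X$, any feasible point with negative value is already a cut.

The case $n=6$ cannot be settled by examining $5\times5$ principal submatrices. Recall that the Horn matrix $H\in\mathcal C_5^*\setminus\mathcal D_5^*$ has entries $-1$ on the edges of the cycle $1,2,3,4,5$, and $+1$ elsewhere. Add a vertex $6$ adjacent to $2$ and $5$, and let $A$ be the adjacency matrix of the resulting graph. Then $\hat H=E-2A$ is copositive, since it arises from $H$ by substituting $x_1+x_6$ for $x_1$. Let
$$X=\operatorname{Diag}(Ae)+A-2\epsilon I+\epsilon E .$$
For small $\epsilon>0$, $X$ has positive entries, and it is positive definite because the graph is connected and not bipartite. It is bad because $\hat H\bullet X=-4\epsilon$. On the other hand, the proper principal submatrices of $\operatorname{Diag}(Ae)-A-2\epsilon I$ are positive definite for small $\epsilon$. A nonnegative symmetric matrix is CP if negating its off-diagonal entries gives a positive semidefinite matrix [BSM03]. Hence all proper principal submatrices of $X-\epsilon E$, and so of $X$, are CP.

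## 3 Separation for matrices with $n>6$

We first treat a bad matrix $X$ of arbitrary order and rank $d\le6$. Here $d\ge3$, since DNN matrices of rank at most two are CP [BSM03]. Let the columns of the $n\times d$ matrix $U$ be an orthonormal basis of the range of $X$, and put
$$P=\{z:Uz\ge0\},\qquad Y=U^TXU .$$
The cone $P$ is pointed. It has nonempty interior because the columns of $X$ are nonnegative and span the range of $U$. Let $1/\kappa$ be the least singular value occurring among the submatrices $U_J$ formed by linearly independent rows of $U$. This $\kappa$ is a Hoffman constant [Hof52] for $P$.

**Theorem 3.** *Suppose that $X$ is bad and has rank at most six. Then*
$$\min\{W\bullet Y: W\in\mathcal I(P)^*,\ \|W\|\le1\}$$
*is an SDP of size polynomial in $n$, and its value is negative. If $W$ is feasible with $W\bullet Y<0$, and $\epsilon=-W\bullet Y/(2\operatorname{tr}Y)$, then*
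$$V=U(W+\epsilon I)U^T+\kappa^2(1+1/\epsilon)(I-UU^T)$$
*is a cut for $X$.*

*Proof.* The cone $P$ has at most $\binom n{d-1}$ extreme rays, so (1) has polynomial size. The rows of $U$ generate $P^*$, and $UYU^T=X\ge0$, so $Y\in\mathcal D(P)$. Also $Y\notin\mathcal C(P)$, since otherwise $X\in\mathcal C_n$. By Theorem 1 the value is negative and $W\in\mathcal C(P)^*$. Moreover $V\bullet X=W\bullet Y/2<0$.

To prove copositivity, let $x\ge0$ and write $x=Uz+y$ with $U^Ty=0$. Write $z=p+q$, where $p$ is the projection of $z$ onto $P$. Then $p^Tq=0$ and $-q\in P^*$. By Carathéodory's theorem, $q=-U_J^T\lambda$ for some $\lambda\ge0$ and some linearly independent rows $U_J$. Since $-Uz\le y$,
$$\|q\|^2=q^Tz=-\lambda^TU_Jz\le\|\lambda\|\,\|y\|\le\kappa\|q\|\,\|y\| .$$
Hence $\|q\|\le\kappa\|y\|$. Using $p^TWp\ge0$ and $\|W\|\le 1$, we obtain
$$z^T(W+\epsilon I)z\ge\epsilon\|p\|^2-2\|p\|\|q\|-\|q\|^2\ge-(1+1/\epsilon)\kappa^2\|y\|^2 .$$
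This says that $x^TVx\ge0$. $\square$

We now drop the rank assumption. To take advantage of zero entries, fix a graph $G$ on $\{1,\dots,n\}$ containing $G(X)$. The complete graph is always allowed. Let $\mathcal S_G$ be the space of symmetric matrices whose graph is contained in $G$. Call $V\in\mathcal S_G$ *$G$-copositive* if $V[S]$ is copositive for every clique $S$ of $G$. Decomposition along cliques appears in [DA13] and [KLMS22], and, following [DA13], we pass to a copositive matrix by completion.

**Proposition 2.** [HJR05, Theorem 1] *If $V$ is $G$-copositive, then the matrix $\tilde V$ obtained by setting $\tilde v_{ij}=\sqrt{v_{ii}v_{jj}}$ on the non-edges of $G$ is copositive.*

Call a clique $S$ *large* if $5\le|S|\le n-2$. For a family $\mathcal F$ of large cliques, consider
$$
\begin{array}{lll}
\text{SEP}(\mathcal F)&\min&V\bullet X\\
&\text{s.t.}&V[S]\in\mathcal D_{|S|}^*\quad\text{for all cliques } S \text{ with } |S|\le4,\\
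&&V[S]\succeq0\quad\text{for all } S\in\mathcal F,\\
&&V\in\mathcal S_G,\quad\|V\|\le1 .
\end{array}
$$
When $|\mathcal F|\le N$ this SDP has size polynomial in $n$. The next proof obtains a cut from a projection, as in [SD14].

**Theorem 4.** *Suppose that $X\in\mathcal S_G$ is bad. Then $V\bullet X$ has a unique minimizer $V^*$ among the $G$-copositive matrices of norm at most one, and its completion $\tilde V^*$ is a cut for $X$. Moreover, there is a family $\mathcal F^*$ of at most $N$ large cliques with the following properties.*

(a) *$V^*$ is the unique optimal solution of* $\text{SEP}(\mathcal F^*)$.

(b) *If $\mathcal F\subset\mathcal F^*$ and $V\ne V^*$ is optimal for* $\text{SEP}(\mathcal F)$, *then $V[S]$ fails to be copositive for some $S\in\mathcal F^*\setminus\mathcal F$.*

*Proof.* The closed cone $\mathcal C_n\cap\mathcal S_G$ is generated by the matrices $uu^T$ with $u\ge0$ supported on a clique. Its dual within $\mathcal S_G$ therefore consists of the $G$-copositive matrices. Let $Z$ be the projection of $X$ onto $\mathcal C_n\cap\mathcal S_G$, let $\delta=\|Z-X\|>0$, and put $V^*=(Z-X)/\delta$. The optimality conditions for the projection say that $V^*$ is $G$-copositive and $V^*\bullet Z=0$. Hence $V^*\bullet X=-\delta$. The identity $V\bullet Z=V\bullet X+\delta\,V\bullet V^*$ shows that
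$$\|V\|\le1,\quad V\ne V^*,\quad V\bullet X\le-\delta\quad\Longrightarrow\quad V\bullet Z<0. \tag{2}$$
So $V^*$ is the unique minimizer, and $\tilde V^*$ is a cut by Proposition 2.

By Carathéodory's theorem, $Z=\sum_k u_ku_k^T$ with at most $N$ nonzero vectors $u_k\ge0$, whose supports $S_k$ are cliques. From $V^*\bullet Z=0$ we get $u_k^TV^*u_k=0$. The form of $V^*[S_k]$ thus has a local minimum at a positive vector, so $V^*[S_k]\succeq0$. Lemma 1, applied to $\tilde V^*$, gives $|S_k|\le n-2$. Let $\mathcal F^*$ consist of the sets $S_k$ with at least five elements.

If $\mathcal F\subset\mathcal F^*$, then $V^*$ is feasible for $\text{SEP}(\mathcal F)$. By (2), any optimal $V\ne V^*$ has $u_k^TVu_k<0$ for some $k$. Feasibility of $V$ excludes both $|S_k|\le4$ and $S_k\in\mathcal F$. This proves (b), and (a) is the case $\mathcal F=\mathcal F^*$. $\square$

Theorem 4 gives a finite procedure for any $X\in\mathcal D_n$. Start with $\mathcal F=\emptyset$ and solve $\text{SEP}(\mathcal F)$. If the solution $V$ is $G$-copositive, record it. Otherwise, provided $|\mathcal F|<N$, branch to $\mathcal F\cup\{S\}$ for each large clique $S$ on which $V$ is not copositive. The copositivity tests can be done with Proposition 1.

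If $X$ is bad, (b) shows that some branch stays inside $\mathcal F^*$ until it returns $V^*$, which is then the best recorded matrix. For the complete graph, $V^*$ is the deepest cut. If $X$ is CP, no recorded matrix has negative value. When $G$ has no large clique, only one SDP is solved. This includes all matrices covered by [DA13, Theorems 6–9], since their graphs have no clique of size five.

## 4 The number of programs required

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. The class of these sets is closed under linear images and preimages, finite intersections, finite sums and dual cones [NP23]. We use the following theorem of Bodirsky, Kummer and Thom.

**Proposition 3.** [BKT22] *The cone $\mathcal C_5^*$ is not a spectrahedral shadow. Hence neither is $\mathcal C_5$.*

**Definition 1.** *A spectrahedral shadow $\mathcal V\subset\mathcal S_n$ separates a bad matrix $X$ if some optimal solution of $\min\{V\bullet X:V\in\mathcal V\}$ is a cut for $X$. For $n\ge5$, $\sigma(n)$ is the least number of spectrahedral shadows such that every bad $n\times n$ matrix is separated by one of them.*

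The definition puts no limit on the size of the SDPs. It does not require $\mathcal V$ to be bounded or to consist of copositive matrices, and it accepts any cut, however shallow. Note that $\sigma$ is nondecreasing: if $\mathcal V$ separates $X\oplus0$, then its projection onto the leading block separates $X$.

**Theorem 5.** (a) *$\sigma(5)=\sigma(6)=1$, and $\sigma(n)\ge2$ for $n\ge7$.*

(b) *$\sigma(n)\le2^{n^2(n+1)/2}$ for all $n\ge5$.*

(c) *If $k\ge2$ is an integer and $n\ge35k+50$, then $\sigma(n)\ge(2^k-2)^{(k-1)^2}$.*

*In particular, $\sigma(n)=2^{\Theta(n^3)}$.*

The proof uses three lemmas. The first shows that $\mathcal V^*$ contains the CP endpoint of a ray along which $\mathcal V$ separates.

**Lemma 2.** *Let $Z\in\mathcal C_n$ and $Y\in\mathcal S_n$. If $\mathcal V$ separates the bad matrices $X_k=Z+t_kY$ for a sequence $t_k\downarrow0$, then $Z\in\mathcal V^*$.*

*Proof.* Let $V_k$ be a copositive optimal solution for $X_k$, and put $\theta_k=t_k/t_1$. Then $X_k=(1-\theta_k)Z+\theta_kX_1$, so every $V\in\mathcal V$ satisfies
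$$V\bullet X_k\ge V_k\bullet X_k\ge\theta_k\,V_k\bullet X_1\ge\theta_k\,V_1\bullet X_1 .$$
Letting $k\to\infty$ gives $V\bullet Z\ge0$. $\square$

Call a finite set $\Pi\subset\mathbb R_+^m\setminus\{0\}$ a *configuration* if there are a subspace $L$ and a set $\Gamma$ of index pairs such that
$$\{x\in L:x\ge0,\ x_ix_j=0\text{ for }\{i,j\}\in\Gamma\}=\bigcup_{p\in\Pi}\mathbb R_+p. \tag{3}$$
Let $\mathcal Q(\Pi)$ be the polyhedral cone generated by the matrices $pp^T$, $p\in\Pi$. Its facets are taken relative to its linear span.

**Lemma 3.** *If $\Pi\subset\mathbb R^m_+$ is a configuration, then $\sigma(5m)$ is at least the number of facets of $\mathcal Q(\Pi)$.*

*Proof.* Let $n=5m$ and $\mathcal L=\operatorname{span}\mathcal Q(\Pi)\otimes\mathcal S_5\subset\mathcal S_n$. We first show that
$$\mathcal C_n\cap\mathcal L=\sum_{p\in\Pi}pp^T\otimes\mathcal C_5. \tag{4}$$
The right side is clearly contained in the left. Conversely, let $xx^T$ be a term in a CP decomposition of a matrix in $\mathcal L$. Write $x=\sum_{r=1}^5x^r\otimes e_r$, where the $e_r$ are the coordinate vectors of $\mathbb R^5$. The range of the matrix lies in $L\otimes\mathbb R^5$, so each $x^r\in L$. Its zero entries force $x_i^rx_j^{r'}=0$ for all $r,r'$ and all $\{i,j\}\in\Gamma$. Hence the convex cone generated by $x^1,\dots,x^5$ lies in the finite union of rays (3), and so in a single ray. Thus $x=p\otimes z$ with $p\in\Pi$ and $z\ge0$, which proves (4).

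For each facet of $\mathcal Q(\Pi)$, fix a linear functional $c$ on $\operatorname{span}\mathcal Q(\Pi)$ that is nonnegative on $\mathcal Q(\Pi)$ and defines that facet. Put
$$Q=\sum_{p\in\Pi}pp^T,\qquad Q_c=\sum_{p:\ c(pp^T)=0}pp^T .$$
Then $c(Q)>0$ and $c(Q_c)=0$, while $c'(Q_c)>0$ for every other facet $c'$. For $A\in\mathcal S_5$, let $c\otimes A$ be the functional on $\mathcal L$ given by $M\otimes B\mapsto c(M)\,(A\bullet B)$.

Suppose that $\mathcal V_1,\dots,\mathcal V_s$ together separate all bad matrices of order $n$.

*Claim.* Let $B\in\mathcal C_5$, and let $A\notin\mathcal D_5^*$ generate an exposed ray of $\mathcal C_5^*$. For every facet $c$ there is an index $j$ such that
$$Q_c\otimes B\in\mathcal V_j^*\qquad\text{and}\qquad c\otimes A\ge0\ \text{ on }\ \mathcal V_j^*\cap\mathcal L. \tag{5}$$

To prove the claim, choose $B_0$ in the interior of $\mathcal C_5$, $B_1\in\mathcal C_5$ with $\{V\in\mathcal C_5^*:V\bullet B_1=0\}=\mathbb R_+A$, and $Y\in\mathcal D_5$ with $A\bullet Y<0$. For $\epsilon>0$ let
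$$Z_\epsilon=Q_c\otimes B+\epsilon\,(Q_c\otimes B_0+Q\otimes B_1)\in\mathcal C_n\cap\mathcal L .$$
The functional $c\otimes A$ vanishes at $Z_\epsilon$, is negative at $Q\otimes Y$, and is nonnegative on the cone (4). So the DNN matrices $Z_\epsilon+t\,Q\otimes Y$ are bad for all $t>0$. A single $\mathcal V_j$ separates them along a sequence $t_k\downarrow0$, with cuts $V_k\in\mathcal V_j$. Lemma 2 gives $Z_\epsilon\in\mathcal V_j^*$.

The functionals $X\mapsto V_k\bullet X$ are nonzero on $\mathcal L$. Normalize their restrictions to $\mathcal L$, and let $\psi\ne0$ be a limit point. Then $\psi$ is nonnegative on $\mathcal V_j^*\cap\mathcal L$ and on the cone (4), and $\psi(Z_\epsilon)\le0$. Therefore $\psi(Q_c\otimes B_0)=0$, and $\psi(pp^T\otimes B_1)=0$ for all $p\in\Pi$.

For each $p$, the functional $B'\mapsto\psi(pp^T\otimes B')$ is represented by a copositive matrix orthogonal to $B_1$, hence by a multiple of $A$. It follows that $\psi=\hat c\otimes A$, where $\hat c(M)=\psi(M\otimes B_0)/(A\bullet B_0)$. The functional $\hat c$ is nonzero, is nonnegative on $\mathcal Q(\Pi)$, and vanishes at $Q_c$. So it is a positive multiple of $c$, and the second condition in (5) holds. Finally, let $\epsilon\downarrow0$ along a sequence on which $j$ is constant. Since $\mathcal V_j^*$ is closed, the first condition follows, and the claim is proved.

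Now suppose that $s$ is less than the number of facets. Consider the finitely many cones
$$K_{j,c}=\{B'\in\mathcal S_5:Q_c\otimes B'\in\mathcal V_j^*\},$$
all of which are spectrahedral shadows. For $B\in\mathcal C_5$, let $K(B)$ be the intersection of $\mathcal D_5$ with all the $K_{j,c}$ that contain $B$.

Let $A$ be as in the claim. By the pigeonhole principle, two distinct facets $c,c'$ satisfy (5) with the same $j$. Then $B\in K_{j,c}$, and every $B'\in K_{j,c}$ satisfies
$$0\le(c'\otimes A)(Q_c\otimes B')=c'(Q_c)\,(A\bullet B').$$
Since $c'(Q_c)>0$, we get $A\in K(B)^*$. The exposed rays of $\mathcal C_5^*$ that lie in $\mathcal D_5^*$ also belong to $K(B)^*$. By Straszewicz's theorem [Roc70, Theorem 18.6], applied to a compact base, $\mathcal C_5^*$ is the closed convex hull of its exposed rays. Hence $B\in K(B)\subset\mathcal C_5$.

There are only finitely many distinct cones $K(B)$, and their sum is $\mathcal C_5$. This contradicts Proposition 3. $\square$

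**Lemma 4.** *For each $k\ge2$ there is a configuration $\Pi\subset\mathbb R_+^{7k+10}$ for which $\mathcal Q(\Pi)$ has at least $(2^k-2)^{(k-1)^2}$ facets.*

*Proof.* Put $M=2^k$. We use the $7k+10$ nonnegative variables
$$h,s,q,\ \xi,\bar\xi,\eta,\bar\eta;\qquad b_l,\bar b_l,w_l,\bar w_l\quad(0\le l<k);\qquad f_i,g_i,r_i\quad(0\le i\le k).$$
The subspace $L$ is defined by
$$
\begin{aligned}
&b_l+\bar b_l=\xi+\bar\xi=\eta+\bar\eta=h, && s=h+\textstyle\sum_l2^lb_l,\\
&w_l+\bar w_l=\textstyle\sum_if_i=\sum_ir_i=s, && \textstyle\sum_ig_i=q=s+\sum_l2^lw_l,
\end{aligned}
$$
and the pairs in $\Gamma$ are given by
$$
\begin{aligned}
&b_l\bar b_l=b_l\bar w_l=\bar b_lw_l=0, && f_if_{i'}=f_ig_{i'}=r_ir_{i'}=0\quad(i\ne i'),\\
&\xi f_0=\eta r_0=0, && \bar\xi f_i=\bar\eta r_i=0\quad(i\ge1).
\end{aligned}
$$
If $h=0$, all variables vanish. If $h=1$, the $b_l$ are binary, $s$ is an integer $t\in\{1,\dots,M\}$, $w_l=tb_l$, and $q=t^2$. For exactly one index $i$ we have $(f_i,g_i)=(t,t^2)$, and for exactly one index $j$ we have $r_j=t$. The other entries of $f,g,r$ vanish. Finally, $\xi$ is $0$ if $i=0$ and $1$ otherwise, and $\eta$ depends on $j$ in the same way. Every triple $(t,i,j)$ gives exactly one solution $p(t,i,j)$, and these solutions form a configuration $\Pi$.

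Let $\gamma=\frac1{M-2}+\frac1{M-1}+\frac1M$. For $a\in\{1,\dots,M-2\}$, define
$$\pi_a(t)=\Big(1-\frac ta\Big)\Big(1-\frac t{a+1}\Big)(1-\rho_at),\qquad \rho_a=\gamma-\frac1a-\frac1{a+1}\le\frac1M .$$
Each $\pi_a$ has constant term $1$ and linear coefficient $-\gamma$. It is nonnegative on $\{1,\dots,M\}$, and its least zero there is $a$. The roots of $\pi_{M-2}$ are $M-2$, $M-1$ and $M$.

Choose numbers $a_{ij}\in\{1,\dots,M-2\}$ for $1\le i,j\le k$, subject to $a_{ij}=M-2$ whenever $i=1$ or $j=1$. Write $\pi_{a_{ij}}(t)=1-\gamma t+\alpha_{ij}t^2+\beta_{ij}t^3$, and consider the quadratic form
$$c=\xi\eta-\gamma\,\xi\sum_{j\ge1}r_j+\sum_{i,j\ge1}(\alpha_{ij}f_i+\beta_{ij}g_i)\,r_j .$$
Its value at $p(t,i,j)$ is $0$ if $i=0$ or $j=0$, and $\pi_{a_{ij}}(t)$ otherwise. So $c$ defines a proper face of $\mathcal Q(\Pi)$, and the $(M-2)^{(k-1)^2}$ choices give distinct faces. To prove that these faces are facets, we show that any quadratic form $x^TCx$ vanishing at the zeros of $c$ in $\Pi$ agrees on $\Pi$ with a multiple of $c$.

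For $i,j\ge1$ we have
$$p(t,i,0)-p(t,0,0)=u+tu_i+t^2u_i',\qquad p(t,0,j)-p(t,0,0)=v+tv_j,$$
where the coefficient vectors depend only on the indices shown. The sum of these two differences is $p(t,i,j)-p(t,0,0)$. The form $x^TCx$ vanishes at $p(t,0,0)$, $p(t,i,0)$ and $p(t,0,j)$, so its value at $p(t,i,j)$ is
$$2(u+tu_i+t^2u_i')^TC(v+tv_j).$$
This is a polynomial in $t$ of degree at most three. Its constant term $\lambda$ is independent of $i$ and $j$, and its linear coefficient has the form $\nu_i+\mu_j$. Subtract $\lambda\pi_{a_{ij}}$ from it, and call the result $\delta_{ij}$.

If $i=1$ or $j=1$, then $\delta_{ij}$ vanishes at $0,M-2,M-1,M$, and hence identically. For general $i,j$, the form of the linear coefficients now gives
$$\delta_{ij}'(0)=\delta_{i1}'(0)+\delta_{1j}'(0)-\delta_{11}'(0)=0.$$
Thus $\delta_{ij}$ has a double root at $0$, as well as the roots $a_{ij}$ and $a_{ij}+1$. It vanishes identically, and $x^TCx=\lambda c$ on $\Pi$. $\square$

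*Proof of Theorem 5.* Part (c) follows from Lemmas 3 and 4 and the monotonicity of $\sigma$. Part (b) follows from Theorem 4 for the complete graph, since there are at most $(2^n)^N$ families of at most $N$ nonempty subsets of $\{1,\dots,n\}$. Theorem 2 gives $\sigma(5)=\sigma(6)=1$.

It remains to show that $\sigma(7)\ge2$. Suppose that $\mathcal V$ separates every bad matrix of order seven. Then $\mathcal V^*\cap\mathcal D_7\subset\mathcal C_7$. Let $A=H\oplus0\in\mathcal C_7^*\setminus\mathcal D_7^*$, and let $u\ge0$ have support $S=\{1,2,3,6,7\}$. Choose a positive diagonal matrix $\Lambda$ such that $\Lambda u$ begins with $(1,2,1)$. Then $u^T\Lambda A\Lambda u=(1-2+1)^2=0$.

Take $Y\in\mathcal D_7$ with $\Lambda A\Lambda\bullet Y<0$. The matrices $uu^T+tY$ are bad for all $t>0$, so $uu^T\in\mathcal V^*$ by Lemma 2. Being a closed convex cone, $\mathcal V^*$ contains every CP matrix supported on $S$. The matrices in $\mathcal V^*\cap\mathcal D_7$ supported on $S$ therefore form a copy of $\mathcal C_5$, contrary to Proposition 3. $\square$

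## 5 Applications

Theorem 1 also has a primal consequence: whenever the outer approximation $\mathcal D(P)$ gives the wrong optimal value, the inner approximation $\mathcal I(P)$ gives the right one. For standard quadratic programs, related connections between supports and DNN exactness are studied in [GY22]. Let $f$ be a real-valued convex function on a convex set $\Omega\subset\mathcal S_d$, and put $v(\mathcal K)=\inf\{f(X):X\in\Omega\cap\mathcal K\}$.

**Theorem 6.** *If some $X^0\in\Omega\cap\mathcal D(P)$ lies outside $\mathcal C(P)$ and satisfies $f(X^0)\le v(\mathcal C(P))$, then $v(\mathcal C(P))=v(\mathcal I(P))$. Consequently $v(\mathcal C(P))$ always equals $v(\mathcal D(P))$ or $v(\mathcal I(P))$.*

*Proof.* Let $Y\in\Omega\cap\mathcal C(P)$, and let $\bar Y$ be the last point of $\mathcal C(P)$ on the segment from $Y$ to $X^0$. Then $\bar Y\in\Omega$ and $f(\bar Y)\le f(Y)$. If $\bar Y\notin\mathcal I(P)$, some $V\in\mathcal I(P)^*$ has $V\bullet\bar Y<0$. A point $X$ slightly further along the segment lies in $\mathcal D(P)\setminus\mathcal C(P)$ and has $V\bullet X<0$. Theorem 1 then gives $V\in\mathcal C(P)^*$, contradicting $V\bullet\bar Y<0$. So $\bar Y\in\mathcal I(P)$, and $v(\mathcal I(P))\le v(\mathcal C(P))$. The reverse inequality is trivial. Finally, a suitable $X^0$ exists whenever $v(\mathcal D(P))<v(\mathcal C(P))$. $\square$

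Consider a linear optimization problem over $\mathcal C_5$ or $\mathcal C_6$ whose DNN relaxation has an optimal solution $X^0$. Its exact value can be found with at most three SDPs. The first is the relaxation. The second is (SEP), which decides whether $X^0$ is CP, and hence optimal. If $X^0$ is bad, the third is the problem over the cone $\mathcal I(\mathbb R_+^n)$ in (1).

Next consider nonconvex quadratic optimization over the box $[0,1]^5$, and take $P=\{(x_0,x):0\le x\le x_0e\}\subset\mathbb R^6$. Among matrices with leading entry one, $\mathcal C(P)$ gives the convex hull of the matrices $\binom1x\binom1x^T$ with $x$ in the box. The cone $\mathcal D(P)$ gives the relaxation by the semidefinite and reformulation-linearization (RLT) constraints. The box has $40$ three-dimensional faces, and each can be divided into five tetrahedra. By Theorem 1 and (1), any point of the relaxation outside the convex hull is cut off by solving one SDP with $200$ blocks of order four and a norm constraint.

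## 6 Conclusion

Although $\mathcal C_5^*$ and $\mathcal C_6^*$ have no semidefinite representation, the cuts for any bad matrix of these orders are exactly the points of negative value in one fixed semidefinite cone. Order six is the last order in which one fixed SDP separates all bad matrices, and the number required in general is $2^{\Theta(n^3)}$.

The lower bounds concern lists of SDPs whose feasible regions are chosen before $X$ is known. They do not apply to constraints that depend on $X$, as in Theorem 3. Nor do they bound from below the number of programs an adaptive method must solve for a particular $X$. We have not determined $\sigma(7)$, and we have not tested the procedures numerically.
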